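# SHARP BOUNDS ON THE ITERATIONS AND BASIS UPDATES OF A SHORT-STEP VERSION OF THE GENERALIZED REDUCED GRADIENT METHOD (GRGS)

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *The convergence proof of GRGS rebuilds the basis at regular intervals and leaves open how many reconstructions are really needed. We fix smooth nondegenerate constraints with at least two degrees of freedom, and consider objectives with p ≥ 2 bounded derivatives. For a short-step version of the method we determine, up to constant factors, the worst-case numbers of iterations and of basis updates needed to reach accuracy ε. No other choice of updated bases or of short ascent steps does better. The lower bound on updates assumes that the feasible set is connected and that no single basis is admissible on all of it. Each count has a critical dimension, in which it carries a factor $\log^{-p}(1/\varepsilon)$. This factor comes from a sharp quantitative form of the Morse–Sard theorem at the borderline smoothness, which we prove.*

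## 1. INTRODUCTION

Smeers [13] proved the convergence of the GRGS version of the Generalized Reduced Gradient Method [1] by requiring an « updated » basis every $M$ iterations. Further convergence results for GRG are given in [12]. Updated bases are costly, and Smeers expected that they would rarely be needed. To the best of our knowledge, the number really required has not been determined. This paper determines it, together with the number of iterations, for steps whose length is bounded by a multiple of the Kuhn-Tucker residual.

We fix smooth nondegenerate constraints with $d\ge2$ degrees of freedom and let the objective range over the functions with $p\geq 2$ bounded derivatives. The worst-case numbers of iterations and of updates needed to reach accuracy $\varepsilon$ then have the following orders.

| | $d<p$ | $d=p$ | $d=p+1$ | $d\ge p+2$ |
|---|---|---|---|---|
| iterations, $T(\varepsilon)$ | $\varepsilon^{-1-\frac{d-1}{p-1}}$ | $\varepsilon^{-2}\log^{-p}\frac1\varepsilon$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
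| updates, $U(\varepsilon)$ | $\varepsilon^{-\frac{d-1}{p}}$ | $\varepsilon^{-\frac{d-1}{p}}$ | $\varepsilon^{-1}\log^{-p}\frac1\varepsilon$ | $\varepsilon^{-1}$ |

One algorithm attains the upper bounds for all $p$. The lower bounds hold for every constraint set of this kind, every choice of updated bases, and all short steps that give sufficient ascent. For the updates we must assume that the feasible set is connected and that no basis is admissible everywhere. The first row also gives the exact worst case of gradient projection with a small fixed step on a box.

The order $\varepsilon^{-2}$ is familiar for gradient methods. It is known to be sharp on unbounded domains [7] and when the dimension grows with $1/\varepsilon$ [6]. In fixed dimension, [4], [10], [16], [19] and [20] study a different quantity, the number of oracle calls made by the best algorithm. Bounding gradient paths through nearly critical values is an idea used for polynomials in [8].

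The main difficulty lies in the critical dimensions. Bates [3] proved that a function of $n$ variables with Lipschitz derivatives of order $n-1$ has a null set of critical values. Yomdin's quantitative theorem [18] gives only the trivial bound at this smoothness. Theorem 1 below shows that, on a cube of dimension $n\ge 2$, the $\gamma$-neighborhood of the critical values has measure $O(\log^{-n}(1/\gamma))$. This is the best possible uniform bound.

## 2. THE GENERALIZED REDUCED GRADIENT METHOD

The program to be solved is

$$\text{(1)}\qquad \operatorname{Max} f(X)\quad\text{s.t.}\quad g(X)=0,\quad A\le X\le B .$$

Here $X\in R^N$, the bounds $A<B$ are finite, and $g:R^N\to R^m$ is infinitely differentiable. The feasible set $F$ is assumed nonempty, and $d=N-m\ge2$.

Let $p\ge2$ be an integer. We write $\|f\|_p$ for the least common bound on $f$, on its partial derivatives of order less than $p$, and on the Lipschitz constants of those of order $p-1$. The objective satisfies $\|f\|_p\le1$.

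A basis is given by the set $L$ of its $d$ nonbasic indices. It splits $X$ into a nonbasic part $x$ and a basic part $y$. Define

$$\text{(2)}\qquad \kappa(X,L)=\Big|\det\frac{\partial g}{\partial y}\Big|\ \prod_{j\notin L}(X_j-A_j)(B_j-X_j),$$

with $\kappa=1$ if $m=0$. The basis is *admissible* at $X\in F$ if $\kappa(X,L)>0$. We use the nondegeneracy assumption of [1] and [13].

**Assumption :** Every feasible point has an admissible basis.

For an admissible basis the reduced gradient is

$$\text{(3)}\qquad v=\frac{\partial f}{\partial x}-\frac{\partial f}{\partial y}\Big(\frac{\partial g}{\partial y}\Big)^{-1}\frac{\partial g}{\partial x}.$$

For $j\in L$, let $\xi_j=B_j-X_j$ if $v_j\ge0$, and $\xi_j=X_j-A_j$ otherwise. Define

$$\text{(4)}\qquad \theta_j=\min(|v_j|,\xi_j),\qquad R=\max_{j\in L}\,(|v_j|\theta_j)^{1/2}.$$

The residual $R$ vanishes exactly at Kuhn-Tucker points, and $\theta_j\le R$. Away from the bounds, $R=\max|v_j|$.

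In [13] one fixes a closed mapping $X\to S_X$ whose values are nonempty sets of admissible bases. The elements of $S_X$ are called *updated* at $X$. The graph of this mapping is compact, so $\kappa\ge2\sigma$ on it for some $\sigma>0$. Conversely, $X\to\{L\mid\kappa(X,L)\ge\sigma\}$ is closed. Using updated bases thus amounts to keeping $\kappa$ away from zero.

## 3. SOME MODIFICATIONS FOR GRGS

We change the method of [13] in three ways. The basis is kept until it has deteriorated. The moving variable is chosen by (4), a rule of the Gauss-Southwell-q type [15]. Finally, the exact maximization is replaced by a short step, with a fixed parameter $\tau\in(0,1]$.

(0) Take a feasible point and construct an updated basis there.

(i) If $\kappa(X,L)$ is less than half of its value at the last update, construct an updated basis at the current point.

(ii) Compute $v$ and $R$. If $R\le\varepsilon$, stop.

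(iii) Select an index $l$ attaining the maximum in (4), and add $\tau\theta_l\operatorname{sign}v_l$ to $x_l$.

(iv) Restore $g=0$ by the implicit function $y(x)$. Return to (i).

The lower bounds will apply to a much wider class of methods. A sequence of feasible points $X^k$ and bases $L^k$, with residuals $R_k$, is a *regular run* with constants $\sigma,a,b>0$ if it stops when first $R_k\le\varepsilon$ and satisfies

$$\text{(5)}\qquad \kappa(X^k,L^k)\ge\sigma,$$

$$\text{(6)}\qquad f(X^{k+1})-f(X^k)\ge aR_k^2,$$

$$\text{(7)}\qquad |X^{k+1}-X^k|\le bR_k .$$

From now on $c$ and $C$ denote positive constants that may change from line to line. They may depend on the constraints, on $p$, and on $\sigma,a,b$, but never on $f$, $X^0$ or $\varepsilon$. The sign $\asymp$ means equality up to such constants.

We shall work in *charts*. A chart consists of a basis $L$, a closed coordinate cube $D\subset R^d$, and a smooth implicit function $y(x)$ on $D$ whose values lie strictly between their bounds. The cube may extend beyond the bounds on $x$.

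By the implicit function theorem and compactness, there are finitely many charts and a number $\rho>0$ with the following property. Whenever $X\in F$ and $\kappa(X,L)\ge\sigma$, one of the charts with basis $L$ represents all solutions of $g=0$ within distance $\rho$ of $X$, and its cube contains the ball of radius $\rho$ about $x$. In each chart,

$$\text{(8)}\qquad h(x)=f(x,y(x))\quad\text{satisfies}\quad \|h\|_p\le C,\quad\nabla h=v .$$

**Lemma 1 :** There is $\tau_0>0$, depending only on the constraints and on the mapping $S$, such that for $\tau\le\tau_0$ steps (0)-(iv) generate a regular run.

**Proof :** Step (i) ensures (5). Since $\theta_l\le R\le C$, the step stays in a chart when $\tau$ is small. It is feasible because $\tau\theta_l\le\xi_l$. Its length is at most $C\tau R$, and its gain is at least $\tau|v_l|\theta_l-C\tau^2\theta_l^2\ge\tau R^2/2$. Only bounds on the first two derivatives of $f$ are used. ∎

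The same computation applies to the full GRG step, which moves every $x_j$ by $\tau\theta_j\operatorname{sign}v_j$. It also applies to gradient projection with a small fixed step when $m=0$.

## 4. NEARLY CRITICAL VALUES

For $0<r\le1/2$ define

$$\text{(9)}\qquad V_n(r)=\begin{cases}r^{-n}&\text{if } n<p,\\ r^{-p}\log^{-p}(1/r)&\text{if } n=p,\\ r^{-p}&\text{if } n>p.\end{cases}$$

Note that $V_n\le CV_{n+1}$.

We need the following result of Yomdin [18]. If $P$ is a polynomial of degree less than $p$ on a cube of side $r$ in $R^n$, then its values on $\{|\nabla P|\le\eta\}$ can be covered by $C(n,p)$ intervals of length $\eta r$.

In the next theorem the case $n<p$ is Yomdin's and the case $n>p$ is trivial. The new case is $n=p$. Its proof uses a standard entropy count, the covering argument behind Gustin's boxing inequality [9], and a count of Whitney cubes in the spirit of [11].

**Theorem 1 :** Let $\|h\|_p\le1$ on $I=[0,1]^n$, and let $0<r\le 1/2$. Suppose that $|\nabla h|\le r^{p-1}$ on a set $E\subset I$, and that the values of $h$ at distinct points of $E$ differ by at least $r^p$. Then $E$ has at most $C(n,p)V_n(r)$ elements.

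**Proof :** The case $n>p$ follows from $|h|\le1$. In the other cases we may assume that $r=2^{-J}$ with $J$ large, after rounding $r$ upward and keeping a fixed fraction of $E$. Dyadic cubes of level $j$ have side $2^{-j}$ and are taken so as to partition $I$. We write $\ell(Q)$ for the side of a cube $Q$.

On a cube of side $r$, the Taylor polynomial of degree $p-1$ approximates $h$ within $Cr^p$, and its gradient approximates $\nabla h$ within $Cr^{p-1}$. By Yomdin's result the cube contains at most $C$ points of $E$. This settles the case $n<p$.

Now let $n=p$. We may assume that each cube of level $J$ contains at most one point of $E$. Let $\mu$ give mass $r^n$ to each point of $E$, and put $\lambda=\mu(I)\le1$. We must prove that $\lambda\le CJ^{-n}$.

1) *Flat cubes.* Call a dyadic cube $Q$ *flat* if $\ell(Q)>r$ and $Q$ contains a point at which

$$|\partial^\alpha h|\le\ell(Q)^{p-|\alpha|}\qquad\text{for } 1\le|\alpha|<p .$$

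The cube $I$ is flat, and so is the parent of a flat cube. Let $W$ be the family of maximal dyadic cubes that are not flat. It partitions $I$, and every flat cube is a union of members of $W$. The parent of $Q\in W$ is flat, so Taylor's formula shows that $h(\bar Q)$ is an interval of length at most $C\ell(Q)^n$. The values of $h$ on $E$ are $r^n$-separated and $\ell(Q)\ge r$. Hence

$$\text{(T.1)}\qquad \mu\{z\mid h(z)\in h(\bar Q)\}\le C\ell(Q)^n\qquad\text{for } Q\in W .$$

2) *Cubes that are not flat carry little mass.* Put $J_1=\lfloor J/2\rfloor$, and let $Q_0$ be a cube of level $J_1$ that is not flat. By Markov's inequality for polynomials, there is an integer $q=q(n)$ with the following property. If a set meets all $2^{qn}$ equal subcubes of a cube, then every polynomial of degree at most $p$ is bounded on the cube by twice its largest absolute value on the set.

Let $Q\subset Q_0$ be dyadic with $\ell(Q)\ge2^qr$, and suppose that $E$ meets all these subcubes of $Q$. The Taylor polynomials of degree $p-2$ of the first derivatives of $h$ are then bounded by $C\ell(Q)^{p-1}$ on $Q$. Hence $|\partial^\alpha h|\le C\ell(Q)^{p-|\alpha|}$ at the center of $Q$, for $1\le|\alpha|<p$. If $\ell(Q)\le\ell(Q_0)/C$, this makes $Q_0$ flat, a contradiction.

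Thus, from level $J_1+C$ to level $J$, the subcubes of $Q_0$ that meet $E$ lose at least a fraction $2^{-qn}$ of their volume every $q$ levels. It follows that $\mu(Q_0)\le Ce^{-cJ}\ell(Q_0)^n$.

Deleting from $E$ the points of all such cubes changes $\lambda$ by at most $Ce^{-cJ}$. We may therefore assume that $E$ is nonempty and that every cube of level at most $J_1$ meeting $E$ is flat.

3) *At most levels the mass is spread out.* Let $Q_j(z)$ be the cube of level $j$ containing $z\in E$. Say that $z$ is *good at level $j$* if

$$\text{(T.2)}\qquad \mu(Q_i(z))\le2^{-(n-1)(i-j)}\mu(Q_j(z))\qquad\text{for } j\le i\le J .$$

Put $\omega_i(z)=2^n\mu(Q_i(z))/\mu(Q_{i-1}(z))$. Then $\omega_i\le2^n$ and $\omega_1\cdots\omega_J=1/\lambda$. Call $i$ a *jump* of $z$ if $\omega_i(z)\ge\sqrt2$.

Over the children of a cube $Q$ of level $i-1$ and positive mass, the numbers $\omega$ have average $1$. The function $\omega\ln\omega-\omega+1$ is nonnegative, and is at least $c\,\omega$ for $\omega\ge\sqrt2$. Therefore

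$$\int_Q\ln\omega_i\,d\mu=\frac{\mu(Q)}{2^n}\sum_{\text{children}}(\omega\ln\omega-\omega+1)\ge c\,\mu\{z\in Q\mid\omega_i(z)\ge\sqrt2\}.$$

Summing over $Q$ and $i$ shows that a point of $E$ has on average at most $C\ln(1/\lambda)$ jumps.

If $z$ is not good at level $j$, then $\omega_{j+1}\cdots\omega_i>2^{i-j}$ for some $i>j$. The interval $(j,i]$ then contains at least $(i-j)/(2n)$ jumps. Apply this to the first bad level, then to the first bad level not less than $i$, and so on. The intervals obtained are disjoint, so $z$ has at most $2n$ times as many bad levels as jumps.

The average number of bad levels is thus at most $C\ln(1/\lambda)$. If this bound exceeds $J/4$, then $\lambda\le e^{-cJ}$ and we are done. Assume that it does not.

For a cube $\Omega$ of level $j\le J_1$, let $G_\Omega$ be the set of points of $E\cap\Omega$ that are good at level $j$. Then $\sum_\Omega\mu(G_\Omega)\ge\lambda J/4$. Call $\Omega$ *rich* if $\mu(G_\Omega)\ge\mu(\Omega)/8>0$. The other cubes contribute at most $\lambda J/8$ to the sum.

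By (T.2) with $i=J$, a rich cube has at least $2^{J/2}/8\ge8$ good points. Call $z\in G_\Omega$ *central* if at least a quarter of $G_\Omega$ has smaller values of $h$ and at least a quarter has larger values. In a rich cube at least a quarter of $G_\Omega$ is central. Hence

$$\text{(T.3)}\qquad \sum_{\Omega\text{ rich}}\mu\{z\text{ central in }\Omega\}\ge\lambda J/32 .$$

4) *A central point has a large level set.* Let $z$ be central in a rich cube $\Omega$. Since $\Omega$ is flat, it is a union of members of $W$. Let $Z$ be the family of those members $Q$ for which $h(z)\in h(\bar Q)$. We claim that

$$\text{(T.4)}\qquad \Sigma:=\sum_{Q\in Z}\big(\ell(Q)/\ell(\Omega)\big)^{n-1}\ge c .$$

On the closure of each remaining member, $h-h(z)$ has a constant sign. Let $\Omega_+$ and $\Omega_-$ be the corresponding unions. One of them, say $\Omega_+$, fills at most half of $\Omega$. Their closures are disjoint, so the boundary of $\Omega_+$ inside $\Omega$ lies on faces of cubes of $Z$. Its area is therefore at most $2n\Sigma\,\ell(\Omega)^{n-1}$.

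For each member of $W$ in $\Omega_+$, take its first dyadic ancestor $Q'$ of which $\Omega_+$ fills at most one half. Then $Q'\subset\Omega$, and $\Omega_+$ fills at least a fraction $2^{-n-1}$ of $Q'$. By the relative isoperimetric inequality for a cube, the boundary of $\Omega_+$ has area at least $c\,\ell(Q')^{n-1}$ in the interior of $Q'$. The maximal cubes $Q'$ are disjoint and cover $\Omega_+$. For these cubes we obtain $\sum(\ell(Q')/\ell(\Omega))^{n-1}\le C\Sigma$.

These cubes and those of $Z$ together cover the points of $G_\Omega$ at which $h>h(z)$. Those points have mass at least $\mu(\Omega)/32$. By (T.2), a covering cube $Q$ that meets $G_\Omega$ has mass at most $(\ell(Q)/\ell(\Omega))^{n-1}\mu(\Omega)$. Hence $1/32\le C\Sigma$, which proves (T.4).

5) *Summation.* Multiply (T.4) by $r^n$ and sum over all rich cubes and their central points. By (T.1) and (T.3),

$$\lambda J\le C\sum_{Q\in W}\ \sum_{\Omega\supset Q}\Big(\frac{\ell(Q)}{\ell(\Omega)}\Big)^{n-1}\min\{\ell(Q)^n,\mu(\Omega)\}.$$

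Let $\delta_Q$ be the largest density $\mu(\Omega)/\ell(\Omega)^n$ of a dyadic cube $\Omega\supset Q$. Since $n\ge2$, the inner sum is at most

$$\ell(Q)^n\sum_{i\ge0}\min\{2^{-i(n-1)},\,2^i\delta_Q\}\le C\,\ell(Q)^n\,\delta_Q^{1-1/n}.$$

The maximal dyadic cubes of density greater than $t$ are disjoint. Hence the cubes $Q\in W$ with $\delta_Q>t$ have total volume at most $\min(1,\lambda/t)$. It follows that

$$\lambda J\le C\int_0^\infty t^{-1/n}\min(1,\lambda/t)\,dt\le C\lambda^{1-1/n},$$

that is, $\lambda\le CJ^{-n}$. ∎

We shall use the theorem in the following form.

**Corollary :** Let $\|h\|_p\le C$ on a cube of fixed size and of dimension at most $n$. Let $r$ be small and $0<\gamma\le Cr^p$. Consider numbers spaced at least $\gamma$ apart, each within $Cr^p$ of a value $h(z)$ with $|\nabla h(z)|\le Cr^{p-1}$. There are at most $C'V_n(r)\,r^p/\gamma$ of them.

**Proof :** Rescale, and apply Theorem 1 to a maximal separated set of such values, with $r$ replaced by a constant multiple. The numbers then lie in $O(V_n(r))$ intervals of length $O(r^p)$. ∎

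## 5. UPPER BOUNDS

A *face* of a chart is a subset of $D$ obtained by fixing some nonbasic variables, possibly none, at their bounds. The faces are cubes, and there are finitely many of them.

**Lemma 2 :** Let a feasible point $X$ be represented in a chart whose cube contains the ball of radius $\rho/2$ about $x$. If its residual $R$ is small, there is a point $z$ of a face such that $|z-x|\le CR$, $|h(z)-f(X)|\le CR^2$, and the gradient of $h$ along the face has norm at most $CR$ at $z$.

**Proof :** If $\xi_j<|v_j|$, move $x_j$ to the bound toward which $v_j$ points. For these indices $\xi_j\le R$ and $|v_j|\xi_j\le R^2$. For the others $|v_j|\le R$. The result follows from Taylor's formula and (8). ∎

**Theorem 2 :** Let the assumptions of section 2 hold, with $\|f\|_p\le1$ and $0<\varepsilon\le1/2$. Every regular run stops within $C\,T(\varepsilon)$ iterations. With $\tau\le\tau_0$, steps (0)-(iv) construct at most $C\,U(\varepsilon)$ updated bases.

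**Proof :** 1) *Iterations.* Fix a small $u$ and consider the iterations with $u\le R_k<2u$. By (6), their objective values are spaced at least $au^2$ apart. Put $r=u^{1/(p-1)}$, so that $u^2\le r^p$. Lemma 2 and the corollary, applied on each face, bound the number of these iterations by

$$CV_d(r)\,r^p/u^2\asymp T(u).$$

Sum over $u=\varepsilon,2\varepsilon,4\varepsilon,\dots$ up to a small constant. The sum is $O(T(\varepsilon))$. By (6), only a bounded number of iterations have a larger residual.

2) *Updates.* Call a *period* the part of the run between two consecutive updates. During a period $\kappa$ drops by at least $\sigma$. By uniform continuity, the first and last points of the period are at least a constant $\delta$ apart, and we may take $\delta\le\rho/4$. By (6) and (7), the period gains at least $a\varepsilon\delta/b$.

Fix a small $\gamma$ and consider the periods whose gain lies in $[\gamma,2\gamma)$. Their initial objective values are spaced at least $\gamma$ apart, and their steps have length $O(\sqrt\gamma)$.

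Follow such a period until it first reaches distance $\delta$ from its initial point. This portion lies in one chart, and some nonbasic variable $x_i$ changes along it by at least a constant $c_0$. Call a step *slow* if $R_k\le K\gamma$. The other steps have total length at most

$$\frac{b}{K\gamma}\sum R_k^2\le\frac{2b}{aK}.$$

Choose the constant $K$ so that this is less than $c_0/2$. Then

(T.1) the values of $x_i$ swept by slow steps form a set of measure at least $c_0/2$.

Put $r=\gamma^{1/p}$, so that $\gamma\le r^{p-1}$. There are two cases.

Suppose first that, at some slow step, Lemma 2 gives a face of dimension less than $d$. That face has a point where the gradient along the face is $O(\gamma)$ and where $h$ is within $O(\gamma)$ of the initial value of the period. By the corollary, at most $CV_{d-1}(r)$ periods are of this kind.

Otherwise $|\nabla h(x^k)|\le C\gamma$ at every slow step. Let $t$ be a value of $x_i$ swept by such a step. Replacing $x_i^k$ by $t$ moves $x^k$ by $O(\gamma)$. It gives a point of the section $D\cap\{x_i=t\}$ where $|\nabla h|\le C\gamma$ and where $h$ is within $O(\gamma)$ of the initial value of the period.

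A section is a cube of dimension $d-1$. By the corollary, for a fixed chart, index $i$ and value $t$, at most $CV_{d-1}(r)$ periods provide such a point. Integrating over $t$ and using (T.1), we find at most $CV_{d-1}(r)$ periods of the second kind.

Now $V_{d-1}(\gamma^{1/p})\asymp U(\gamma)$. Sum over $\gamma=2^j a\varepsilon\delta/b$, $j\geq 0$, up to a small constant. Since $d\ge2$, the sum is $O(U(\varepsilon))$. Only a bounded number of periods have a larger gain. ∎

## 6. LOWER BOUNDS

We shall force the iterates to follow a long ridge, a device used by Vavasis [16]. The ridge is a finite version of Whitney's arc of critical points [17].

**Lemma 3 :** For integers $n\ge1$ and $K\ge2$, there is a path $z_0,\dots,z_H$ with unit steps in $\{0,\dots,K\}^n$ such that $H\ge cV_n(1/K)$ and

$$\text{(10)}\qquad |i-j|\le C|z_i-z_j|^p\qquad\text{for all } i,j.$$

**Proof :** Take Hilbert's ordering of $\{0,\dots,2^J-1\}^n$ (see [5]). In this ordering consecutive points are neighbors, and every dyadic block is an interval.

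Stretch each axis as follows. If $2^j$ is the largest power of two dividing $k$, give the gap between $k-1$ and $k$ the length $e_j=\lceil2^{nj/p}\rceil$. Call it a gap of order $j$. The side of the grid becomes $\sum_{j<J}2^{J-1-j}e_j$. This is of order $2^J$, $J2^J$ or $2^{nJ/p}$ according as $n<p$, $n=p$ or $n>p$.

Take the largest $J$ for which the side is at most $K$. Then $2^{nJ}\asymp V_n(1/K)$. Join consecutive vertices by straight edges and divide the edges into unit steps.

An edge crossing a gap of order $i$ leaves a block of original side $2^i$, and each block is left at most once. So the path inside a block of side $2^{j+1}$ has length at most

$$\sum_{i\le j}2^{n(j+1-i)}e_i\le C2^{nj}\le Ce_j^p .$$

Two vertices whose smallest common block has side $2^{j+1}$ are separated by a gap of order $j$. This proves (10) for vertices.

Now let $z$ and $z'$ be lattice points on different edges, and let $u$ and $u'$ be the nearest endpoints of their respective edges. We claim that $|z-u|\le|z-z'|$.

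The edge of $z$ crosses the open slab defined by a gap of some order $j$. The claim is clear if $z'$ lies outside this slab. Otherwise both edges cross the slab. Two blocks are joined at most once, so the edges join different pairs of blocks of side $2^j$. They are therefore separated in another coordinate by a gap of order at least $j$, and $|z-z'|\ge e_j\ge|z-u|$.

In the same way $|z'-u'|\le|z-z'|$, and so $|u-u'|\le3|z-z'|$. The path between $z$ and $z'$ thus has length at most $2|z-z'|+C|z-z'|^p$. This gives (10), because $|z-z'|$ is either zero or at least one. For two points of the same edge, (10) is immediate. ∎

We also need Whitney's extension theorem ([14], chapter VI). Let proposed derivatives of orders $|\alpha|<p$ be given on a closed set. Suppose that they are bounded by $C$, and that their Taylor remainders between any two points $X,X'$ of the set are bounded by $C|X-X'|^{p-|\alpha|}$. Then they are the derivatives of a function on the whole space whose norm $\|\cdot\|_p$ is at most a constant multiple of $C$.

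It already follows that **Theorem 1 is sharp**. With $K=\lfloor1/r\rfloor$, prescribe the value $ir^p$ and zero derivatives at the point $rz_i$. By (10) these data have an extension of norm at most $C$. Divide it by $C$ and keep every $\lceil C\rceil$-th point.

Let $F^\circ$ be the smooth manifold of feasible points with $A<X<B$.

**Lemma 4 :** Fix a compact set $F'\subset F^\circ$ and a constant $C_0$. There is $c_*\in(0,1)$ with the following property. Let $w\le c_*$, $\eta\le c_*w^{p-1}$ and $\varepsilon\le c_*\eta$ be positive. Let $\Gamma:[0,\Lambda]\to F'$ be a smooth arc, parametrized by length, with $\Lambda\ge3w$ and

$$\text{(11)}\qquad |\Gamma^{(i)}|\le C_0w^{1-i}\quad(1\le i\le p+1),\qquad |\Gamma(s)-\Gamma(s')|\ge\min(|s-s'|,w)/C_0,$$

$$\text{(12)}\qquad \eta|s-s'|\le C_0\big(w+|\Gamma(s)-\Gamma(s')|\big)^p .$$

Then there is $f$ with $\|f\|_p\le1$ for which every regular run from $\Gamma(w)$ behaves as follows. Let $\Gamma(s_k)$ be the point of the arc nearest to $X^k$. The run reaches an iterate with $s_k>\Lambda-w$. Until then, $|X^k-\Gamma(s_k)|\le w$ and $|s_{k+1}-s_k|\le C\eta$.

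**Proof :** 1) *The objective.* By (11) there is a small $c_1>0$ such that every $X\in R^N$ within $2c_1w$ of $\Gamma([w/2,\Lambda-w/2])$ has a unique nearest point $\Gamma(s(X))$. Indeed, all candidates lie in a short parameter interval on which $|X-\Gamma(s)|^2$ is strictly convex.

The implicit function theorem, after scaling by $1/w$, bounds the derivatives of $s(X)$ of order $i$ by $Cw^{1-i}$ for $1\le i\le p$. The vector $Y=X-\Gamma(s(X))$ is orthogonal to $\Gamma'$, and $\nabla s=\Gamma'/(1-Y\cdot\Gamma'')$ has norm between $1/2$ and $2$. Put

$$\beta=w^{p-2}\le1,\qquad \varphi(X)=\eta\,s(X)-\beta|Y|^2 .$$

The derivatives of $\varphi$ of order $i$ are bounded by $Cw^{p-i}$ for $1\le i\le p$. By (12), $\varphi$ itself is bounded.

Let $\mathcal T$ be the closed tube of radius $c_1w$ about $\Gamma([w/2,\Lambda-w/2])$. For two points of $\mathcal T$ at distance at most $c_1w$, Whitney's conditions follow from Taylor's formula. For two points farther apart, (12) gives $|\varphi(X)-\varphi(X')|\le C|X-X'|^p$. Every other term of a Taylor remainder then satisfies the required bound separately, because $w\le C|X-X'|$.

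Hence, for a constant $C_1$ independent of $c_*$, the function $\varphi/C_1$ extends from $\mathcal T$ to a function $f$ with $\|f\|_p\le1$.

2) *The residual.* Let $X\in\mathcal T$ be feasible. Both $X$ and $\Gamma$ lie on $F^\circ$, so the orthogonal vectors $\Gamma'$ and $Y$ make angles $O(w)$ with the tangent space at $X$. The tangential part of $\nabla f$ therefore has norm of order $\eta+\beta|Y|$. The same holds for $v$ in any basis satisfying (5). This quantity is $O(w)$, whereas $X$ is at least a fixed distance from the bounds. Thus

$$\text{(T.1)}\qquad R\asymp\eta+\beta|Y| .$$

3) *The run.* Put $u_k=\beta|Y_k|$, and suppose that the segment from $X^k$ to $X^{k+1}$ lies in $\mathcal T$. By (7) and (T.1), both $s$ and $|Y|$ change by at most $C(\eta+u_k)$. Then (6) gives

$$\text{(T.2)}\qquad \beta\big(|Y_{k+1}|^2-|Y_k|^2\big)\le C\eta(\eta+u_k)-c(\eta+u_k)^2 .$$

So there is a constant $K_1$ such that $u_k\ge K_1\eta$ implies $u_{k+1}\le u_k$. If instead $u_k<K_1\eta$, then $u_{k+1}\le K_2\eta$ for a constant $K_2\ge K_1$.

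We now show by induction that $u_k\le K_2\eta$ and $s_k\ge w$ until $s_k$ exceeds $\Lambda-w$. Both hold at $k=0$. If they hold at $k$, then $|Y_k|$ and the next step are at most $C\eta/\beta\le Cc_*w$. For small $c_*$ the next segment therefore lies in $\mathcal T$, and so $u_{k+1}\le K_2\eta$. Moreover $s_{k+1}\ge w$, because $f(X^{k+1})\ge f(X^0)$.

During these iterations $|s_{k+1}-s_k|\le C\eta$. By (T.1), $R_k\ge c\eta>\varepsilon$ when $c_*$ is small, so the run does not stop. Since by (6) it is finite, it must reach $s_k>\Lambda-w$. ∎

**Theorem 3 :** Let the constraints satisfy the assumptions of section 2, and fix $p\ge 2$ and $\sigma,a,b>0$. For every sufficiently small $\varepsilon>0$ the following hold.

(a) There are an objective with $\|f\|_p\le1$ and a feasible point from which every regular run makes at least $c\,T(\varepsilon)$ iterations.

(b) Suppose that $F$ is connected and that no basis is admissible at all its points. Then there are an objective with $\|f\|_p\le1$ and a feasible point from which every regular run changes its basis at least $c\,U(\varepsilon)$ times.

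**Proof :** Put $\eta=\varepsilon/c_*$. For the values of $w$ and $n$ chosen below, take the path of Lemma 3 with $K=\lfloor1/w\rfloor$. Traverse it at unit speed, extend it linearly at both ends, and convolve it with a fixed smooth even probability density supported in $[-\frac1{10},\frac1{10}]$.

This gives a curve $\zeta:[0,H]\to[0,K]^n$ within $1/10$ of the polygon. Its derivatives of each order are bounded, $|\zeta'|\ge1/\sqrt2$, and

$$\text{(T.1)}\qquad |\zeta(t)-\zeta(t')|\ge c\min(|t-t'|,1),\qquad |t-t'|\le C\big(1+|\zeta(t)-\zeta(t')|\big)^p .$$

The second inequality follows from (10). For the first, note that the path does not meet itself. If $|t-t'|\le1/2$, at most two unit steps are involved, and their directions are equal or orthogonal. If $|t-t'|>1/2$, the corresponding points of the polygon are at least $1/(2\sqrt2)$ apart.

(a) Fix a smooth embedding $\Psi$ of $[0,1]^d$ in $F^\circ$. Take $n=d$ and define $w$ by $\eta=c_*w^{p-1}$. Let $\Gamma$ be the curve $\Psi(w\zeta(t))$, reparametrized by length. Since $ds/dt\asymp w$, the properties of $\zeta$ give (11) and (12), with $C_0$ independent of $w$ and $c_*$. By Lemma 4, the number of iterations is at least

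$$\frac{\Lambda-2w}{C\eta}\ge\frac{c\,wV_d(w)}{\varepsilon}\asymp T(\varepsilon).$$

(b) In the charts $F$ is locally a box, so $F^\circ$ is dense in $F$ and connected. Every basis $L$ has $\kappa=0$ somewhere on $F$. We can therefore choose distinct points $P_L\in F^\circ$ with $\kappa(P_L,L)<\sigma/2$.

On a connected manifold of dimension at least two, a diffeomorphism can carry any finite list of distinct points to any other list of the same length. Take a small solid torus in a chart, carry points of its core to the $P_L$, and shrink its cross-section. We obtain a smooth embedding

$$\Psi:(R/\mathbb Z)\times[0,1]^{d-1}\to F^\circ$$

such that, for each $L$, we have $\kappa(\cdot,L)<\sigma/2$ on an entire cross-section $\Psi(\{t_L\}\times[0,1]^{d-1})$.

Take $n=d-1$ and define $w$ by $\eta=w^p$. Let $\Gamma$ be the curve $\Psi(t \bmod 1,\ w\zeta(t))$, reparametrized by length. Now $ds/dt\asymp1$, the derivatives of $\Gamma$ are bounded, and the distance between the points with parameters $t$ and $t'$ is of order

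$$\operatorname{dist}(t-t',\mathbb Z)+w|\zeta(t)-\zeta(t')| .$$

Thus (T.1) again gives (11) and (12). Also $\eta\le c_*w^{p-1}$ once $\varepsilon$ is small.

By Lemma 4 the run follows $\Gamma$ through at least $H-2$ complete turns of the torus. In each turn, and for every $L$, some iterate comes within $O(w)$ of the cross-section at $t_L$. There $L$ violates (5). The basis therefore changes at least once per turn. Finally, $H\ge cV_{d-1}(w)\asymp U(\varepsilon)$. ∎

## 7. CONCLUDING REMARKS

Theorems 2 and 3 give the price of updated bases for a connected feasible set with $d\ge2$. Either one basis is admissible everywhere and need never be changed, or the worst-case number of changes for the best regular method is of order $U(\varepsilon)$.

The expectation of [13] that updates are rare is borne out. By (6) and (7), $k$ iterations cover a length $O(\sqrt k)$, so step (i) makes only $O(\sqrt k)$ updates during them. Smoothness reduces the number further. The proof of Theorem 2 works with any finite bound on $\|f\|_p$, and $\tau_0$ depends only on a bound for the first two derivatives. For a fixed infinitely differentiable objective and a sufficiently small $\tau$, the method therefore needs $O(\varepsilon^{-1-\nu})$ iterations and $O(\varepsilon^{-\nu})$ updates, for every $\nu>0$.

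When $f$ and $g$ are analytic, the number of updates is finite even for $\varepsilon=0$, by the argument of [2]. Consider an infinite run and let $f^*=\lim f(X^k)$. Lemma 2 and Łojasiewicz's inequality on each face give $(f^*-f(X^k))^\nu\le CR_k$ for large $k$, with some $\nu\in[\frac12,1)$. The constants now depend on $f$ and on the run. By (6), $(f^*-f(X^k))^{1-\nu}$ then decreases by at least $cR_k$ at each iteration. Hence the run has finite length, and it has finitely many periods.

The results have three limitations. First, the constants depend on the constraints, and the objectives of Theorem 3 depend on $\varepsilon$. Second, the lower bounds concern regular runs, and do not apply to methods that sample distant points, such as those of [4] and [10]. Third, if steps (iii)-(iv) use the exact maximization of [13] along the selected variable, then (5) and (6) still hold, but (7) may fail. The bound $C\,T(\varepsilon)$ on the iterations does not use (7) and remains valid. The bound on the updates and the lower bounds are not claimed for that variant.
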